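# Off-Policy Evaluation via Range Weighting: The Exact Price of Adaptive Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual adaptive weighting reduces the variance of the doubly robust (DR) estimator by weighting observations according to their precision, separately for each context. Its normalization uses propensities chosen after the observation was made, so it is biased on bandit data. We ask how much of the variance reduction survives when the estimator must work under every adaptive design.

The answer is an exact constant. Suppose the propensities lie in an interval whose endpoints have ratio $\kappa$. Relative to inverse-variance weighting in hindsight, uniform weighting can inflate the mean squared error by $(\kappa+1)^2/(4\kappa)$. We construct contextual weights that are exactly unbiased under every design and inflate it by at most $(\kappa-1)^2/(\kappa\log^2\kappa)$. Asymptotically, no unbiased estimator computed from the log does better. When contexts are continuous, or are equally likely and grow in number at any rate, no biased estimator does better either. In that case we also find the minimax variance for every distribution of the average propensity score. It exceeds the usual efficiency bound except in two degenerate cases.

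## 1 Introduction

A contextual bandit leaves behind a log of contexts, treatments, outcomes and assignment probabilities. Off-policy evaluation uses this log to estimate the mean outcome of a policy that was not run. Because the bandit revises its probabilities as it learns, the observations differ widely in precision, and the precision of later observations depends on the values of earlier ones.

The DR estimator (Dudík et al., 2011) weights all rounds equally. It is unbiased under every design, but imprecise rounds dominate its variance. Zhan, Hadad, Hirshberg and Athey (2021) propose two remedies. Their *non-contextual* weights discount whole rounds. Their *contextual* weights discount a round only at the contexts where it is imprecise, and the `MinVar` version is inverse-variance weighting within each context. They report that contextual weights are the more accurate in their experiments, and they accept some bias in exchange. In the worst case, both remedies fail.

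**Example 1.** Let contexts be uniform on $[0,1]$ and outcomes be independent random signs, so the policy value is zero. The target treatment has probability $\ell$ or $u=\kappa\ell$, and no regression adjustment is used.

(i) Give probability $u$ to one half of the context space and $\ell$ to the other, and swap the halves midway through the experiment. The oracle non-contextual weights are constant, so they reproduce DR. Its variance is $(\kappa+1)^2/(4\kappa)$ times that of contextual `MinVar`.

(ii) Use probability $u$, except at contexts where the target treatment has already produced the outcome $+1$, and use $\ell$ there. Over $T$ rounds, contextual `MinVar` divides an outcome $+1$ seen in round $t$ by $tu+(T-t)\ell$, and an outcome $-1$ by $Tu$. Its mean converges to $\frac12\{u\log\kappa/(u-\ell)-1\}>0$.

How close to the variance promised by contextual `MinVar` can one estimator come under all designs? We show that the best factor is
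$$
\rho=\frac{(\kappa-1)^2}{\kappa\log^2\kappa}.
$$
The factor for DR is the squared ratio of the arithmetic and geometric means of $\ell$ and $u$. The optimal factor replaces the arithmetic mean by the logarithmic mean. For $\kappa=100$, this lowers it from $25.5$ to $4.62$.

For logging policies fixed in advance, the efficiency bound is determined by their average (Kallus et al., 2021). Li and Simchi-Levi (2026) show that the average propensity also gives a lower bound in sequential experiments. Zhang and van der Laan (2025) and Shen et al. (2026) attain bounds of this kind when the design stabilizes. Lee and Ma (2024) give finite-sample guarantees for uniformly weighted estimators, together with lower bounds for designs within a constant factor of a nonadaptive one. In linear regression, adaptivity is known to cost a factor that grows with the dimension (Khamaru et al., 2021; Lin et al., 2023). We are not aware of an earlier exact constant for this cost in policy evaluation.

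Several of our ideas have precedents. Hadad et al. (2021) choose weights sequentially so that the *variances* have a fixed sum; see also Bibaut et al. (2021). We instead fix the sum of the *weights* at every context. Owen and Zhou (2020) keep adaptive importance sampling unbiased with deterministic weights, and bound the resulting loss when variances decay polynomially. Comparison with the hindsight optimum is standard for online allocation (El-Yaniv et al., 2001), and optimality is certified by a martingale in stochastic liquidation problems (Ankirchner et al., 2014). Priors that vary independently across many contexts go back to Robins and Ritov (1997); see also Wang et al. (2017). Our contributions are the weights, the matching least favorable designs, and the extension of the lower bound to biased estimators.

## 2 Setting

We use the model of Zhan et al. (2021). Individual $t$ has a context $X_t$ in a measurable space $\mathcal X$ and potential outcomes $Y_t(1),\dots,Y_t(K)$, with $K\ge2$. We observe the treatment $W_t$ and the outcome $Y_t=Y_t(W_t)$, and write $H_t$ for the observations through round $t$. A *design* specifies assignment probabilities $e_t(x,w)$ as functions of $H_{t-1}$.

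The target is a deterministic policy $\pi:\mathcal X\to\{1,\dots,K\}$. Write $e_t(x)=e_t(x,\pi(x))$ and $\mu(x)=\mathbb E[Y_t(\pi(x))\mid X_t=x]$. We estimate $Q=\mathbb E[\mu(X_t)]$.

**Assumption 1.** The horizon $T$, the context law $P$ and constants $0<\ell<u\le1$ are given. For all $t\le T$:

(a) the vector $(X_t,Y_t(1),\dots,Y_t(K))$ is independent of $H_{t-1}$ and its law does not depend on $t$, with $X_t\sim P$ and $|Y_t(w)|\le1$;

(b) given this vector and $H_{t-1}$, the treatment $W_t$ has law $e_t(X_t,\cdot)$;

(c) $\ell\le e_t(x)\le u$ for all $x$.

An *experiment* is an outcome law together with a design satisfying Assumption 1. An *estimator* is a function of the *log*, which consists of $H_T$ and the realized functions $e_1,\dots,e_T$. As in Zhan et al., it may evaluate every past policy at every context. It is not told what the design would have done after a different history. Our lower bounds allow it to know $P$.

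Put $D=u-\ell$ and $\kappa=u/\ell$. The average propensity and its realized distribution function are
$$
\bar e(x)=\frac1T\sum_{t=1}^Te_t(x),\qquad \widehat F(s)=P\{x:\bar e(x)\le s\}.
$$
Norms $\|\cdot\|_p$ of functions on $[\ell,u]$ refer to Lebesgue measure. Norms of random variables are written $\|\cdot\|_{L^p}$.

## 3 Doubly robust estimator

Given a bounded regression estimate $\widehat\mu_t$ computed from $H_{t-1}$, the DR score is
$$
\widehat\Gamma_t=\widehat\mu_t(X_t)+\frac{\mathbb I\{W_t=\pi(X_t)\}}{e_t(X_t)}\big(Y_t-\widehat\mu_t(X_t)\big).
$$
It satisfies
$$
\mathbb E[\widehat\Gamma_t\mid H_{t-1},X_t]=\mu(X_t),\qquad
\mathbb E[\widehat\Gamma_t^2\mid H_{t-1},X_t]\le\frac{v(X_t)}{e_t(X_t)}
\tag{1}
$$
for a nonrandom bounded function $v$. When $\widehat\mu_t=0$ we may take $v=1$. Outside Theorem 1, our estimators use $\widehat\mu_t=0$. The lower bounds cover every choice of regression adjustment.

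DR gives the score weight $1/T$, while contextual `MinVar` gives it weight $e_t(X_t)/\{T\bar e(X_t)\}$. If the propensities are fixed in advance, `MinVar` is unbiased with variance at most $V(\widehat F)/T$, where
$$
V(F)=\int\frac{dF(s)}s=\frac1u+\int_\ell^u\frac{F(s)}{s^2}\,ds .
\tag{2}
$$
Equality holds when outcomes are random signs, and $V(\widehat F)$ is then the usual efficiency bound. We compare an arbitrary estimator with this benchmark through its *inflation factor*
$$
\operatorname{Infl}_T(\widehat Q)=\sup_{\text{experiments}}\frac{T\,\mathbb E(\widehat Q-Q)^2}{\mathbb E\,V(\widehat F)}.
$$
The Kantorovich inequality bounds the inflation factor of DR by $(\kappa+1)^2/(4\kappa)$, and Example 1(i) attains this value. By Example 1(ii), the inflation factor of contextual `MinVar` can grow linearly in $T$.

## 4 Range weighting

Once $e_t$ is known, the final average $\bar e(x)$ is confined to the interval $I_t(x)=[L_t(x),U_t(x)]$, where
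$$
L_t(x)=\frac{\sum_{r\le t}e_r(x)+(T-t)\ell}{T},\qquad
U_t(x)=\frac{\sum_{r\le t}e_r(x)+(T-t)u}{T}.
$$
These intervals shrink from $I_0(x)=[\ell,u]$ to $I_T(x)=\{\bar e(x)\}$. Fix a square-integrable probability density $g$ on $[\ell,u]$, and weight each round by the mass of the values it rules out:
$$
h_t^g(x)=\int_{I_{t-1}(x)\setminus I_t(x)}g(s)\,ds,\qquad
\widehat Q^g=\sum_{t=1}^Th_t^g(X_t)\,\widehat\Gamma_t .
\tag{3}
$$
We call these *range weights*. They use no future propensities, and they sum to one at every context.

**Theorem 1.** *Under Assumption 1, $\widehat Q^g$ is unbiased, and*
$$
T\,\mathbb E(\widehat Q^g-Q)^2\le\mathbb E\int v(x)R_g(\bar e(x))\,dP(x),
\quad\text{where}\quad
R_g(s)=\frac Du\int_\ell^sg^2+\frac D\ell\int_s^ug^2 .
$$

The proof is in Appendix A.1. The theorem needs neither stability of the design nor discreteness of the contexts. Its proof also applies to randomized targets and to contrasts, with $e_t(x)$ replaced by $\{\sum_w\pi^2(x,w)/e_t(x,w)\}^{-1}$, provided this quantity lies in $[\ell,u]$.

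The uniform density recovers DR. Two other choices are of interest.

(i) `LogRange`: $g(s)=1/(s\log\kappa)$. The weights are
$$
h_t^g(x)=\frac1{\log\kappa}\left\{\log\frac{U_{t-1}(x)}{L_{t-1}(x)}-\log\frac{U_t(x)}{L_t(x)}\right\}.
$$
Direct integration gives $R_g(s)=\rho/s$. Hence **the inflation factor of `LogRange` is at most $\rho$ for every $T$ and every $P$.**

(ii) Weights tuned to a distribution $F$ on $[\ell,u]$. Define
$$
\gamma_F(s)=\frac{1-F(s)}u+\frac{F(s)}\ell,\qquad
\Lambda(F)=\left(\frac1D\int_\ell^u\frac{ds}{\gamma_F(s)}\right)^{-1},\qquad
g_F=\frac{\Lambda(F)}{D\,\gamma_F}.
\tag{4}
$$

**Proposition 1.** *The density $g_F$ minimizes $\int R_g\,dF$, and the minimum is $\Lambda(F)$. Moreover,*
$$
V(F)\le\Lambda(F)\le\rho\,V(F).
$$
*The first inequality is strict unless $F$ is a point mass or is supported on $\{\ell,u\}$. The second is an equality when $F$ is uniform.*

The proof is in Appendix A.2.

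Range weights match any variance guarantee that an unbiased estimator can offer at the grid values $\ell+jD/T$ of the average propensity. For $j=0,\dots,T$, let $r_j(\widehat Q)$ be the supremum of $T\,\mathbb E(\widehat Q-Q)^2$ over experiments in which $\bar e$ is identically $\ell+jD/T$.

**Theorem 2.** *Let $P$ be arbitrary, and let $\widehat Q$ be unbiased in every experiment. There is a density $g$ with $r_j(\widehat Q^g)\le r_j(\widehat Q)$ for all $j$. Furthermore,*
$$
\operatorname{Infl}_T(\widehat Q)\ge\frac{\rho}{(1+\kappa/T)^2}.
$$

The proof, in Appendix C, exhibits this loss at a design fixed in advance. Being unbiased under adaptive designs thus costs precision even when the actual design is not adaptive.

Zhan et al. allow the floor on the propensities to decay. The same argument gives the sharp rate and constant in that case.

**Corollary 1.** *Replace Assumption 1(c) by $e_t(x,w)\ge ct^{-\alpha}$ for all $x,w$, where $0<\alpha<1$ and $0<c\le1/K$. The smallest inflation factor among estimators that are unbiased in every experiment is*
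$$
(1+o(1))\,\frac{T^\alpha}{c\,\alpha^2\log^2T}.
$$

Since DR has inflation factor $O(T^\alpha)$ here, an unbiased estimator can improve on its worst case by a factor of order at most $\log^2T$.

## 5 Minimax variance with many contexts

Theorem 2 leaves open whether a little bias could buy a better constant. With many contexts it cannot. In this section $\ell$ and $u$ are fixed, and $P$ may depend on $T$.

**Assumption 2.** For each $T$, the context space has a finite measurable partition whose cells have probability at most $\delta_T$, where $\delta_T\to0$.

This holds for every atomless $P$. It also holds for the uniform law on $N_T$ points, however slowly $N_T$ diverges.

For a distribution $F$ on $[\ell,u]$, let $\mathcal E_T(F,\eta)$ be the set of experiments with $\mathbb E\|\widehat F-F\|_1\le\eta$. This constrains only the distribution of the average propensity across contexts. The propensity at a given context need not stabilize.

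**Theorem 3.** *Let $F$ be any distribution on $[\ell,u]$, and let $0<\eta\le1$.*

*(a) Let $\widehat Q^{\rm plug}$ be the estimator (3) with $g=g_{\widehat F}$. There is a constant $C$, depending only on $\ell$ and $u$, such that for all $T$ and $P$,*
$$
\sup_{\mathcal E_T(F,\eta)}T\,\mathbb E(\widehat Q^{\rm plug}-Q)^2\le\Lambda(F)+C\eta^{1/16}.
$$

*(b) Under Assumption 2, with the infimum taken over all estimators,*
$$
\liminf_{T\to\infty}\ \inf_{\widehat Q}\ \sup_{\mathcal E_T(F,\eta)}T\,\mathbb E(\widehat Q-Q)^2\ge\Lambda(F).
$$

*(c) Under Assumption 2, $\ \inf_{\widehat Q}\operatorname{Infl}_T(\widehat Q)\to\rho$.*

The proof is in Appendix D. Letting $\eta\downarrow0$ in (a) and (b) identifies $\Lambda(F)$ as the asymptotic minimax variance at $F$, and one estimator attains it at every $F$. By Proposition 1, the usual bound $V(F)$ is uniformly attainable only in the two degenerate cases.

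Computing $\widehat F$ requires $P$. One may instead use the empirical distribution of $\bar e$ over $n$ fresh unlabeled contexts, which adds $O(n^{-1/2})$ to $\eta$ in the proof of (a). `LogRange` requires neither.

The lower bound has a simple mechanism. Each context starts with a plan for its propensities, and the plan is correlated with its mean outcome. After each batch, the design inspects the outcomes and changes a vanishing fraction of the plans. It does so in a way that makes future propensities look independent of past outcomes. The log is then asymptotically indistinguishable from that of a one-parameter model whose Fisher information per round is close to $1/\Lambda(F)$.

## 6 Numerical comparison

The table evaluates the two worst-case inflation factors. The entries come from the formulas above and involve no simulation.

| $\kappa=u/\ell$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
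| DR | 1.13 | 3.03 | 25.5 | 250.5 |
| `LogRange` (minimax) | 1.04 | 1.53 | 4.62 | 20.9 |

## 7 Discussion

Contextual weighting can be made exactly unbiased under all adaptive designs. Relative to weighting in hindsight, it then loses a factor of at most $\rho$. With many contexts, every estimator suffers this loss in the worst case, so unbiasedness costs nothing further in minimax terms.

These are worst-case results about mean squared error. `LogRange` can be less precise than DR, for instance when propensities never change, and we make no claim of asymptotic normality. We have not determined the minimax constant over biased estimators when the number of contexts is fixed. It also remains open how much an analyst gains from knowing the logging algorithm itself, in addition to the policies it produced.

## A Additional proofs

### A.1 Proof of Theorem 1

The function $h_t^g$ is determined by $H_{t-1}$. By (1),
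$$
\sum_t\mathbb E[h_t^g(X_t)\widehat\Gamma_t\mid H_{t-1}]=\int\sum_th_t^g(x)\mu(x)\,dP(x)=Q
$$
in every realization. Thus $\widehat Q^g-Q$ is a sum of martingale differences. It has mean zero, and
$$
\mathbb E(\widehat Q^g-Q)^2\le\mathbb E\int v(x)\sum_t\frac{h_t^g(x)^2}{e_t(x)}\,dP(x).
$$

Fix $x$ and suppress it. The set $I_{t-1}\setminus I_t$ consists of $J_t^-=[L_{t-1},L_t)$ and $J_t^+=(U_t,U_{t-1}]$. Their lengths are $(e_t-\ell)/T$ and $(u-e_t)/T$, so $u|J_t^-|+\ell|J_t^+|=De_t/T$. By Cauchy–Schwarz,
$$
(h_t^g)^2\le\frac{De_t}T\left(\frac1u\int_{J_t^-}g^2+\frac1\ell\int_{J_t^+}g^2\right).
$$
The sets $J_t^-$ partition $[\ell,\bar e)$, and the sets $J_t^+$ partition $(\bar e,u]$. Therefore $\sum_t(h_t^g)^2/e_t\le R_g(\bar e)/T$. ∎

### A.2 Proof of Proposition 1

Fubini's theorem gives
$$
\int R_g\,dF=D\int_\ell^ug^2\gamma_F.
\tag{5}
$$
Also $1=(\int g)^2\le\int g^2\gamma_F\cdot\int\gamma_F^{-1}$, with equality at $g=g_F$. This proves the first claim. Comparing $g_F$ with the `LogRange` density gives $\Lambda(F)\le\rho V(F)$.

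For uniform $F$ we have $\gamma_F(s)=s/(u\ell)$. Hence $\Lambda(F)=D/(u\ell\log\kappa)$ and $V(F)=(\log\kappa)/D$, whose ratio is $\rho$.

Finally, $u(s-\ell)+\ell(u-s)=Ds$, so Cauchy–Schwarz gives $1\le sR_g(s)$. Equality holds exactly when $g$ is almost everywhere proportional to $u\,\mathbb I_{(\ell,s)}+\ell\,\mathbb I_{(s,u)}$. This function is constant for $s\in\{\ell,u\}$ and otherwise has a single jump, at $s$. For a given $g$, the set where equality holds is therefore empty, a single interior point, or $\{\ell,u\}$. Take $g=g_F$ and integrate $R_g(s)\ge1/s$ against $F$. ∎

## B Auxiliary results

We use two published inequalities.

**Rosenthal's inequality** (Hall and Heyde, 1980, Theorem 2.12). There is a universal constant $C$ such that martingale differences $d_t$ satisfy
$$
\mathbb E\Big(\sum_td_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^2+C\sum_t\mathbb E\,d_t^4.
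$$

**The van Trees inequality** (Gill and Levit, 1995). Consider a dominated model indexed by $\theta\in[-b,b]$, with positive densities continuously differentiable in $\theta$, mean-zero score and bounded Fisher information $\mathcal I(\theta)$. Under the squared-cosine prior on $[-b,b]$, whose Fisher information is less than $10/b^2$, every estimator of $\theta$ has Bayes squared error at least $\{\sup_\theta\mathcal I(\theta)+10/b^2\}^{-1}$.

The next lemma supplies the least favorable propensities for both lower bounds. For an integer $m\ge1$, the *$m$-grid* consists of the points $s_j=\ell+jD/m$, $0\le j\le m$.

**Lemma 1.** *Let $F$ be supported on the $m$-grid. There are a law $\nu$ for a path $Z\in\{\ell,u\}^m$ and a martingale $M_k=M_k(Z_1,\dots,Z_k)$, with $M_0=1$ and $0<M_k\le\kappa$, such that*
$$
\bar Z:=\frac1m\sum_kZ_k\sim F
\qquad\text{and}\qquad
\sum_{k=1}^m\mathbb E[Z_kM_k^2]=\frac m{\Lambda(F)}.
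$$

*Proof.* Let $\gamma_j=\gamma_F(s_{j-1})$, so that $1/u\le\gamma_1\le\dots\le\gamma_m\le1/\ell$. Start with the list of indices $1,\dots,m$. A step with $Z_k=u$ removes the smallest remaining index, and a step with $Z_k=\ell$ removes the largest. If step $k$ removes $j$, put
$$
M_k=\frac1{Z_k\gamma_j}\in(0,\kappa].
$$

The values of $M$ at successive $u$-steps are at most one and nonincreasing. Its values at successive $\ell$-steps are at least one and nondecreasing. Hence $M_{k-1}$ lies between the two possible values of $M_k$. Choose the conditional law of $Z_k$ so that $M_k$ has conditional mean $M_{k-1}$. This defines $\nu$.

Let $\tau_j\le m$ be the step that removes $j$. It is a stopping time, and $Z_{\tau_j}=\ell$ exactly when fewer than $j$ steps equal $u$, that is, when $\bar Z\le s_{j-1}$. Optional stopping gives $\mathbb EM_{\tau_j}=1$, or
$$
\gamma_j=\frac{\nu(\bar Z>s_{j-1})}u+\frac{\nu(\bar Z\le s_{j-1})}\ell.
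$$
Comparison with (4) shows that $\bar Z\sim F$. Lastly, $\sum_kZ_kM_k^2=\sum_jM_{\tau_j}/\gamma_j$, whose mean is $\sum_j1/\gamma_j=m/\Lambda(F)$. ∎

**Lemma 2.** *Let $G_m=m^{-1}\sum_{j=1}^m(s_{j-1}s_j)^{-1/2}$. There is a distribution $F_m^*$ on the $m$-grid such that*
$$
V(F_m^*)=G_m,\qquad\Lambda(F_m^*)=\frac1{u\ell G_m}.
$$
*Moreover, $G_m\le(1+\kappa/m)(\log\kappa)/D$.*

*Proof.* Set $F_m^*=(\sqrt{s_{j-1}s_j}-\ell)/D$ on $[s_{j-1},s_j)$, and $F_m^*(u)=1$. On that interval $\gamma_{F_m^*}=\sqrt{s_{j-1}s_j}/(u\ell)$, which gives the value of $\Lambda$. Equation (2) can be written as $V(F)=(u\ell/D)\int\gamma_F(s)s^{-2}ds$, which gives the value of $V$. Finally,
$$
G_m\le\frac1m\sum_{j=0}^{m-1}\frac1{s_j}\le\frac1{m\ell}+\frac{\log\kappa}D,
$$
and $D/\log\kappa\le u$. ∎

## C Lower bounds for unbiased estimators

In all lower bounds, the target treatment has outcomes in $\{-1,1\}$. The other treatments have outcome zero and share the remaining assignment probability equally. Write $\xi_t=\mathbb I\{W_t=\pi(X_t)\}Y_t$.

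In this appendix $\mu\equiv\theta$, so $Q=\theta$. For a path $z\in(0,1]^T$, let $\mathbb E_z$ denote expectation when $\theta=0$ and $e_t(x)=z_t$ for all $t,x$.

**Lemma 3.** *Let $Z$ have a law $\nu$ supported on finitely many paths, and let $M_t(Z_1,\dots,Z_t)$ be a martingale with mean one. Suppose $\widehat Q$ is unbiased for every $\theta\in(-1,1)$ under every design whose realized propensities always follow a path in this support. Then*
$$
\sum_z\nu(z)\,\mathbb E_z\widehat Q^2\ge\Big(\sum_t\mathbb E[Z_tM_t^2]\Big)^{-1}.
$$

*Proof.* We may assume that the left side is finite. Put $a_t(z)=\mathbb E_z[\widehat Q\xi_t]$. Unbiasedness along the fixed path $z$ says that
$$
\mathbb E_z\Big[\widehat Q\prod_t(1+\theta\xi_t)\Big]=\theta .
$$
Comparing coefficients of $\theta$ gives $\sum_ta_t(z)=1$.

Next let $z$ and $z'$ agree through round $t$, and let $y\in\{-1,1\}$. Consider the design that follows their common initial segment, then continues along $z$ if $\xi_t=y$ and along $z'$ otherwise. Unbiasedness at $\theta=0$ gives
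$$
\mathbb E_z[\widehat Q\,\mathbb I\{\xi_t=y\}]+\mathbb E_{z'}[\widehat Q\,\mathbb I\{\xi_t\ne y\}]=0 .
$$
Subtracting $\mathbb E_{z'}\widehat Q=0$ shows that $\widehat Q\,\mathbb I\{\xi_t=y\}$ has the same mean under $z$ and $z'$. Hence $a_t(z)$ depends only on $z_1,\dots,z_t$.

Now draw $Z$ from $\nu$ and run that path with $\theta=0$. By the martingale property,
$$
\mathbb E\Big[\widehat Q\sum_tM_t\xi_t\Big]=\sum_t\mathbb E[M_ta_t(Z)]=\mathbb E\Big[M_T\sum_ta_t(Z)\Big]=1.
$$
Also $\mathbb E(\sum_tM_t\xi_t)^2=\sum_t\mathbb E[Z_tM_t^2]$. Apply Cauchy–Schwarz. ∎

### C.1 Proof of Theorem 2

Lemmas 1 and 3 with $m=T$ show that, for every $F$ on the $T$-grid and its associated law $\nu$,
$$
\sum_jF(\{s_j\})\,r_j(\widehat Q)\ge T\sum_z\nu(z)\,\mathbb E_z\widehat Q^2\ge\Lambda(F).
\tag{6}
$$

Let $F$ range over distributions on the grid points where $r_j(\widehat Q)$ is finite. If there are no such points, the first claim is trivial. Let $g$ range over densities that are constant between grid points; these include every such $g_F$. The expression
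$$
\sum_jF(\{s_j\})\{R_g(s_j)-r_j(\widehat Q)\}
$$
is continuous, convex in $g$ and linear in $F$, and both variables range over simplices. By (6) and Proposition 1, its minimum over $g$ is nonpositive for each $F$. The minimax theorem yields a single $g$ with $R_g(s_j)\le r_j(\widehat Q)$ for all $j$. Theorem 1 gives $r_j(\widehat Q^g)\le R_g(s_j)$.

For the second claim, take $F=F_T^*$. Along the path $z$ we have $V(\widehat F)=1/\bar z$, whose mean under $\nu$ is $G_T$. By (6) and Lemma 2,
$$
\operatorname{Infl}_T(\widehat Q)\ge\frac1{u\ell G_T^2}\ge\frac\rho{(1+\kappa/T)^2}.\qquad∎
$$

### C.2 Proof of Corollary 1

For the upper bound, use `LogRange` with $\ell=cT^{-\alpha}$ and $u=1$.

For the lower bound, fix $\beta,u\in(0,1)$, and put $m=\lceil\beta T\rceil$ and $\ell=c(T-m)^{-\alpha}$. In the first $T-m$ rounds take $Z_t=ct^{-\alpha}$ and $M_t=1$. These propensities have sum $S_0=O(m\ell)$. In the last $m$ rounds use Lemma 1 with $F_m^*$. For large $T$, all these paths respect the floor for every treatment.

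By Lemma 3, the average variance over these paths is at least $(S_0+mu\ell G_m)^{-1}$. The average of $V(\widehat F)/T=1/\sum_tZ_t$ is at most $G_m/m$. Since $\kappa/m\to0$, Lemma 2 gives $G_m\le(1+o(1))\alpha(\log T)/u$. Thus
$$
\operatorname{Infl}_T(\widehat Q)\ge\frac1{G_m(S_0/m+u\ell G_m)}
\ge(1-o(1))\frac{u(1-\beta)^\alpha T^\alpha}{c\,\alpha^2\log^2T}.
$$
Let $\beta\downarrow0$ and $u\uparrow1$. ∎

## D Minimax theorem for many contexts

### D.1 Proof of Theorem 3(a)

Constants $C$ depend only on $\ell$ and $u$. The function $\gamma_F$ is affine in $F$ and takes values in $[1/u,1/\ell]$. Consequently $g_F$ is nonincreasing and bounded by $\kappa/D$, and
$$
|\Lambda(F)-\Lambda(F')|+\|g_F-g_{F'}\|_1\le C\|F-F'\|_1.
\tag{7}
$$
On $\mathcal E_T(F,\eta)$, Theorem 1 and (5) give
$$
T\,\mathbb E(\widehat Q^{g_F}-Q)^2\le\Lambda(F)+C\eta .
\tag{8}
$$
It remains to bound the effect of replacing $g_F$ by $g_{\widehat F}$.

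For any $\psi\in L^2[\ell,u]$, define $h_t^\psi$ as in (3) and put
$$
\mathbb G(\psi)=\sqrt T\Big(\sum_th_t^\psi(X_t)\widehat\Gamma_t-Q\int\psi\Big).
$$
In each realization, $\mathbb G$ is a continuous linear functional. For fixed $\psi$ it is a sum of martingale differences, as in Appendix A.1. Each set $I_{t-1}(x)\setminus I_t(x)$ has length $D/T$, so
$$
T\sum_th_t^\psi(x)^2\le D\|\psi\|_2^2,\qquad T^2\sum_th_t^\psi(x)^4\le D^2\|\psi\|_2^4 .
$$
Since $|\widehat\Gamma_t|\le1/\ell$, Rosenthal's inequality gives $\|\mathbb G(\psi)\|_{L^4}\le C\|\psi\|_2$.

Split $[\ell,u]$ into $2^j$ equal intervals. If $\psi_k$ is a fixed function bounded by one and supported on the $k$th interval, then summing fourth moments gives
$$
\Big\|\max_{k\le2^j}|\mathbb G(\psi_k)|\Big\|_{L^4}\le C2^{j/4}2^{-j/2}=C2^{-j/4}.
\tag{9}
$$

Let $\Pi_j$ denote averaging over these intervals, and let $\Delta=g_{\widehat F}-g_F$. The difference $\Pi_{j+1}\Delta-\Pi_j\Delta$ is a combination of $2^j$ Haar functions with values $\pm1$ on their supports. The absolute values of its coefficients sum to at most $2\kappa/D$, because $\Delta$ is a difference of two monotone functions with values in $[0,\kappa/D]$. Summing (9) over $j\ge J$ gives
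$$
\|\mathbb G(\Delta-\Pi_J\Delta)\|_{L^4}\le C2^{-J/4}.
$$

The function $\Pi_J\Delta$ is a combination of interval indicators whose coefficients have absolute sum at most $2^J\|\Delta\|_1/D$. By (7) and $\|\Delta\|_1\le2$, we have $\mathbb E\|\Delta\|_1^4\le C\eta$. Hölder's inequality and (9) now give
$$
\|\mathbb G(\Pi_J\Delta)\|_{L^2}\le C2^{3J/4}\eta^{1/4}.
$$

Choose $2^J$ within a factor of two of $\eta^{-1/4}$. Then
$$
\sqrt T\,\|\widehat Q^{\rm plug}-\widehat Q^{g_F}\|_{L^2}=\|\mathbb G(\Delta)\|_{L^2}\le C\eta^{1/16}.
$$
Combine this with (8) and $\Lambda(F)\le1/\ell$. ∎

### D.2 Proof of Theorem 3(b)

Fix $A>0$ and an integer $m\ge2D/\eta$. Round $F$ up to the $m$-grid to obtain $F_m$, so that $\|F_m-F\|_1\le D/m\le\eta/2$. Take $\nu$ and $M$ from Lemma 1 applied to $F_m$.

Divide the rounds into $m$ consecutive batches whose sizes $T_k$ differ by at most one. Let $p_i\le\delta_T$ be the probabilities of the cells in Assumption 2. Throughout, $|\theta|\le A/\sqrt T$, and $T$ is large enough that $\kappa^2\theta^2\le1/2$. We use the fact that the Kullback–Leibler divergence between laws on $\{-1,1\}$ with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$.

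**Step I: a prior over experiments.** Give each cell $i$ an independent *plan* $\zeta_i^1\sim\nu$. On that cell, set
$$
\mu(x)=\theta M_m(\zeta_i^1)
$$
for the whole experiment. In batch $k$, the design uses on cell $i$ the propensity $Z_{ik}$ given by the $k$th coordinate of the current plan $\zeta_i^k$.

After batch $k<m$, the design revises the plans independently across cells. For cell $i$, let $q=\nu(\cdot\mid Z_{i1},\dots,Z_{ik})$ and
$$
q'(\zeta)\propto q(\zeta)\prod_t\big(1+\theta M_m(\zeta)\xi_t\big),
$$
where the product runs over the rounds of batch $k$ whose context lies in cell $i$. Keep the current plan $\zeta$ with probability $\min\{1,q(\zeta)/q'(\zeta)\}$. Otherwise replace it by a draw from the law proportional to $(q-q')_+$. Call the result $\zeta_i^{k+1}$.

This is the maximal coupling. If the current plan has law $q'$, the new plan has law $q$, and a replacement occurs with probability $\operatorname{TV}(q',q)$. The first $k$ coordinates never change.

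Conditional on $\theta$, the initial plans and the random numbers used for revision, this is an experiment satisfying Assumption 1. Let $\mathsf R_\theta$ be the law of its log, averaged over the plans and random numbers.

**Step II: two auxiliary laws.** Define $\mathsf S_\theta$ in the same way, except that target outcomes in cell $i$ and batch $k$ have mean $\theta M_m(\zeta_i^k)$. Define $\mathsf I_\theta$ by drawing independent paths $Z_i\sim\nu$, never revising them, and giving those outcomes mean $\theta M_k(Z_{i1},\dots,Z_{ik})$. These two laws serve only for comparison and need not satisfy Assumption 1.

Under $\mathsf S_\theta$ the following holds:

$(*)$ Given the log before batch $k$ and the propensities of batch $k$, the plans $\zeta_i^k$ are independent, with laws $\nu(\cdot\mid Z_{i1},\dots,Z_{ik})$.

This is clear for $k=1$. If it holds at $k$, then by Bayes' rule the plans are conditionally independent after the batch, with the laws $q'$. Revision restores the laws $q$. Conditioning further on the next coordinates proves $(*)$ at $k+1$.

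The same argument shows that, given the log through batch $k$, the next propensities follow the transition probabilities of $\nu$, independently across cells. This is also true under $\mathsf I_\theta$.

**Step III: the three laws are close.** Let $n_{ik}$ count the target outcomes in cell $i$ and batch $k$.

We first compare $\mathsf S_\theta$ with $\mathsf R_\theta$. Work under $\mathsf S_\theta$, and condition on the earlier log and on the propensities, contexts and treatments of batch $k$. The mean of $\operatorname{KL}(q'\|q)$ is the mutual information between the plan and the $n_{ik}$ outcomes. It is at most the average divergence of their law from that of independent random signs, hence at most $n_{ik}\kappa^2\theta^2$.

Since $\mathbb En_{ik}\le T\delta_T$, the Pinsker and Jensen inequalities bound the probability of a replacement by $\kappa A\sqrt{\delta_T}$. A given cell therefore ever has its plan replaced with probability at most $m\kappa A\sqrt{\delta_T}$.

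The joint laws of plans and log in the two constructions use the same kernels, except for outcomes in cells whose plan has been replaced. Each such outcome contributes divergence at most $2\kappa^2\theta^2$. Each context is independent of the past, so the chain rule and data processing give
$$
\operatorname{KL}(\mathsf S_\theta\|\mathsf R_\theta)\le2T\kappa^2\theta^2\cdot m\kappa A\sqrt{\delta_T}\le2m\kappa^3A^3\sqrt{\delta_T}.
\tag{10}
$$

We next compare $\mathsf S_\theta$ with $\mathsf I_\theta$. By Step II, only the outcomes contribute to the chain rule, and within a batch they are conditionally independent across cells. Consider a cell with $n$ target outcomes in batch $k$. Under $\mathsf I_\theta$ they are independent with mean $b=\theta M_k$. Under $\mathsf S_\theta$ their law is a mixture of such product laws, with mean $b+\varepsilon$, where $\varepsilon=\theta\{M_m(\zeta)-M_k\}$ and $\zeta\sim q$.

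The martingale property gives $\mathbb E\varepsilon=0$. If $\varepsilon'$ is an independent copy of $\varepsilon$, the chi-squared divergence of the mixture from the product law satisfies
$$
1+\chi^2=\mathbb E\Big(1+\frac{\varepsilon\varepsilon'}{1-b^2}\Big)^n
\le\mathbb E\exp\Big(\frac{n\varepsilon\varepsilon'}{1-b^2}\Big)
\le\exp(2n^2\kappa^4\theta^4).
$$
The last step is Hoeffding's lemma, since $\varepsilon\varepsilon'/(1-b^2)$ is centered and bounded in absolute value by $2\kappa^2\theta^2$. Now $\operatorname{KL}\le\log(1+\chi^2)$, and
$$
\sum_{i,k}\mathbb En_{ik}^2\le\sum_i(Tp_i+T^2p_i^2)\le T+T^2\delta_T.
$$
Hence
$$
\operatorname{KL}(\mathsf S_\theta\|\mathsf I_\theta)\le2\kappa^4A^4(\delta_T+1/T).
\tag{11}
$$
By (10), (11) and Pinsker's inequality, $\operatorname{TV}(\mathsf R_\theta,\mathsf I_\theta)\to0$ uniformly over $|\theta|\le A/\sqrt T$.

**Step IV: the Bayes risk.** The likelihood ratio of $\mathsf I_\theta$ to $\mathsf I_0$ is a positive polynomial in $\theta$ with bounded coefficients. By Lemma 1, the Fisher information of this model is
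$$
\sum_kT_k\,\mathbb E\Big[\frac{Z_kM_k^2}{1-\theta^2M_k^2}\Big]=(1+o(1))\frac T{\Lambda(F_m)},
$$
uniformly in $\theta$.

Give $\theta$ the squared-cosine prior on $[-A/\sqrt T,A/\sqrt T]$. Let $\widehat Q$ be any estimator, and let $\widetilde Q$ be its projection onto this interval. The loss $T(\widetilde Q-\theta)^2$ is at most $4A^2$. Apply the van Trees inequality under $\mathsf I_\theta$ and transfer the bound to $\mathsf R_\theta$ by Step III. Averaged over the full prior on experiments,
$$
T\,\mathbb E(\widetilde Q-\theta)^2\ge\Big(\frac1{\Lambda(F_m)}+\frac{10}{A^2}\Big)^{-1}-o(1),
\tag{12}
$$
where the error term does not depend on $\widehat Q$.

It remains to check that the prior concentrates on suitable experiments. Under $\mathsf I_\theta$, the path averages $\bar Z_i$ are independent with law $F_m$, and $\bar e$ differs from $\bar Z_i$ on cell $i$ by at most $m/T$. Since $\sum_ip_i^2\le\delta_T$,
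$$
\mathbb E\|\widehat F-F_m\|_1\le m/T+D\sqrt{\delta_T}.
$$
By Step III this expectation also tends to zero under $\mathsf R_\theta$. Markov's inequality then shows that the experiment belongs to $\mathcal E_T(F,\eta)$ with prior probability tending to one.

Moreover, $Q=\theta\sum_ip_iM_m(\zeta_i^1)$, so $T\,\mathbb E(Q-\theta)^2\le A^2\kappa^2\delta_T$. Thus $\sqrt T|Q-\theta|\le\delta_T^{1/4}$ with prior probability tending to one.

Let $\mathcal R$ be the supremum of $T\,\mathbb E(\widehat Q-Q)^2$ over $\mathcal E_T(F,\eta)$. In each experiment with both of these properties,
$$
T\,\mathbb E(\widetilde Q-\theta)^2\le T\,\mathbb E(\widehat Q-\theta)^2\le\big(\sqrt{\mathcal R}+\delta_T^{1/4}\big)^2.
$$
The remaining experiments contribute $o(1)$ to (12), because the loss is bounded. Let $T\to\infty$, then $A\to\infty$, then $m\to\infty$. By (7), $\Lambda(F_m)\to\Lambda(F)$, which proves the claim. ∎

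### D.3 Proof of Theorem 3(c)

`LogRange` gives the upper bound. For the lower bound, let $F$ be uniform on $[\ell,u]$. By (2), every experiment in $\mathcal E_T(F,\eta)$ has $\mathbb EV(\widehat F)\le V(F)+\eta/\ell^2$. Part (b) and Proposition 1 give
$$
\liminf_{T\to\infty}\ \inf_{\widehat Q}\operatorname{Infl}_T(\widehat Q)\ge\frac{\Lambda(F)}{V(F)+\eta/\ell^2}=\frac{\rho\,V(F)}{V(F)+\eta/\ell^2}.
$$
Let $\eta\downarrow0$. ∎
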